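\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newenvironment{roadmap}{\begin{quote}\small\textbf{Roadmap.}\ }{\end{quote}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1.}\enspace}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dvg}{div}

\title{The Best Frozen Dictionary: Exact Risk Curves\\
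and a Kurtosis Dichotomy for Denoising Hidden Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which features should be fixed in advance to denoise data with a hidden
non-Gaussian direction. The input law rotates with the target, so the answer is
not given by the top eigenspace of a covariance operator.

With \(\theta d^J/J!\) features, isotropic random polynomials have a limiting
risk that is fractional-linear in \(\theta\). They are optimal among all
measurable dictionaries if and only if no monic polynomial of degree \(j<J\) has
second moment below \(j!\) under the hidden marginal. Data on a subspace always
meet this condition. For independent, identically distributed latent
coordinates, this determines the whole optimal staircase, transitions included.

When the covariance is isotropic and the first non-Gaussian moment is the
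fourth, the condition at \(J=3\) is positive excess kurtosis. For negative
kurtosis and \(\theta\le\frac12\) we find the exact optimum. It is attained by a
\emph{star}, which keeps the cubic monomials that meet a fixed set of
coordinates. For \(\theta>\frac12\) we give close two-sided bounds. On well
separated mixtures the star removes a fraction \(1-(1-\theta)^{1/3}\) of the
Gaussian baseline's excess risk, and isotropic features of equal number remove a
vanishing fraction.
\end{abstract}

\noindent\textbf{Keywords:} diffusion models, random features, Kolmogorov
widths, orthogonal polynomials, extremal hypergraphs

\section{Introduction}

A frozen score model chooses a space of functions before it sees the data, and
afterwards fits only linear coefficients. Wang~\cite{wang} studies such
\emph{orientation-blind dictionaries} when the data are Gaussian outside a
hidden subspace. For data supported on the subspace, the degree-\(J\) part of
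the score is resolved at about \(d^J/J!\) features. That work locates the steps
of this staircase and, for one hidden direction, finds the height of the first.
Its experiments add an observation that its bounds do not explain. As a random
dictionary fills the cubic level, the risk falls along a convex curve, whereas
the lower bound falls along a line.

A line is what classical theory predicts. If all targets share one input law, Ky
Fan's principle says that the best span consists of leading eigenfunctions of
the target covariance. Within one eigenspace only the number of features
matters. In denoising, each orientation has its own input law and hence its own
norm, and this argument is unavailable. Two dictionaries of the same degree and
size might perform differently. This raises a design question:

\begin{quote}
\emph{If only a fraction of the degree-\(J\) features is affordable, which ones
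should be frozen? Can any choice made without knowing the orientation beat an
isotropic random one?}
\end{quote}

We consider both regimes of~\cite{wang}. The data lie on the subspace in the
\emph{covariance-visible} regime. They have isotropic covariance in the
\emph{covariance-matched} regime. The answer is different in the two, even for
the same family of latent mixtures.

\subsection{Main results}

Scale the noisy input so that its Gaussian coordinates have unit variance, and
let \(q\) be the law of the hidden coordinate. Let \(j!\,\omega_j\) be the least
second moment under \(q\) of a monic polynomial of degree \(j\). Let
\(\varepsilon_j\) be the error of the best degree-\(j\) polynomial approximation
to the scalar denoiser. All our limits belong to the family
\begin{equation}\label{eq:L}
 \cL_J(\theta,\Gamma)=\varepsilon_J+(\varepsilon_{J-1}-\varepsilon_J)\,
 \frac{1-\theta}{1-\theta+\Gamma\,\omega_J\,\theta}.
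\end{equation}
We call \(\Gamma\) the \emph{efficiency} of a design. Table~\ref{tab:main}
collects the results.

\begin{table}[t]
\centering\small
\caption{The least denoiser risk of an orientation-blind dictionary with
\(\theta d^J/J!\) elements, as \(d\to\infty\). The competing dictionaries consist
of arbitrary measurable functions. Here \(\omega_-=\min_{j<J}\omega_j\),
\(\kappa\) is the excess kurtosis of \(q\), and \(\Gamma^\pm\) are defined
in~\eqref{eq:Gamma}.}
\label{tab:main}
\smallskip
\begin{tabular}{llll}
\toprule
Case & Optimal design & Optimal risk & Status\\
\midrule
Any hidden marginal, \(J\ge2\) & isotropic iff \(\omega_-=1\) &
\(\ge\cL_J(\theta,1/\omega_-)\) & Thm.~\ref{thm:criterion}\\
\midrule
\multicolumn{4}{l}{\emph{Covariance-visible regime, \(k\) i.i.d.\ latent coordinates}}\\
Every \(J\ge2\), \(k\), \(\theta\) & isotropic & \(k\,\cL_J(\theta,1)\) &
Cor.~\ref{cor:regimes}\\
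\midrule
\multicolumn{4}{l}{\emph{Covariance-matched regime, generative exponent four, \(J=3\)}}\\
\(\kappa>0\) & isotropic & \(\cL_3(\theta,1)\) & Cor.~\ref{cor:regimes}\\
\(\kappa<0\), \(\theta\le\frac12\) & star & \(\cL_3(\theta,\Gamma^+)\) &
Thm.~\ref{thm:star}\\
\(\kappa<0\), \(\theta>\frac12\) & not isotropic &
efficiency in \([\Gamma^-,\Gamma^+]\) & exact value open\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
Isotropic random polynomials have efficiency one (Theorem~\ref{thm:iso}). Their
curve has no free parameter, and it agrees with the convexity measured
in~\cite{wang} (Section~\ref{sec:numbers}).

The main technical step shows that every dictionary, however irregular, is
asymptotically orthogonal to an explicit polynomial built from a tensor subspace
of nearly the same dimension (Proposition~\ref{prop:certificate}). No constant
is lost, and neither a density floor nor hypercontractivity is assumed. From it
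we derive a necessary and sufficient condition for isotropic features to be
optimal (Theorem~\ref{thm:criterion}).

The symmetric mixture of the covariance-matched regime violates the condition.
Its design problem leads to maximizing the degree variance of a
\(3\)-uniform hypergraph, and the star is optimal up to half of the cubic level
(Theorem~\ref{thm:star}). The ratio of its gain to the isotropic gain can be
arbitrarily large (Corollary~\ref{cor:gap}).

\subsection{Related work}

\paragraph{Frozen score models.}
The closest work is~\cite{wang}, from which we take the model and the class of
dictionaries. Its covariance-visible lower bounds lose a density factor, except
at the first plateau for one direction and sufficiently large time. Its
covariance-matched bound assumes an \(L^4/L^2\) inequality on the span. Neither
determines the optimum at a positive fraction \(\theta\) of a level. Precise
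asymptotics for particular frozen score models in proportional regimes appear
in~\cite{george,lazy}.

\paragraph{Widths under a common input law.}
Lower bounds for arbitrary spans go back at least to Barron~\cite{barron};
see also~\cite{kamath,hsu}. The exact optimal span for a single-index model with
spiked Gaussian inputs is found in~\cite{wang2}, where the input law does not
depend on the unknown part of the index. The bounds of~\cite{daniely,shi} allow
target-dependent inputs by using a mixture component common to all targets.

\paragraph{Random features at polynomial widths.}
The polynomial staircase for random features is due to~\cite{gmmm,mmm}. Hu, Lu
and Misiakiewicz~\cite{hlm} compute its transitions for inputs uniform on the
sphere. That a covariance spike aligned with the target helps
rotation-invariant methods is shown in~\cite{gmmm2,ba}. The factor \(\omega_J\)
in~\eqref{eq:L} is a constant-order counterpart of this effect.

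\paragraph{Squared degrees of hypergraphs.}
Ahlswede and Katona~\cite{ak} maximized the sum of squared degrees of a graph
with given numbers of vertices and edges. The recent paper~\cite{squares} treats
every fixed rank and shows that maximizers are close to a clique or its
complement. Lemma~\ref{lem:degrees} is the weighted asymptotic form of the
rank-three case. We claim no novelty for it, and include a direct proof to keep
the argument self-contained.

\paragraph{Borrowed techniques.}
Proposition~\ref{prop:certificate} writes a Gaussian as a mixture of narrower
ones, as in stochastic localization~\cite{eldan}. It controls derivatives of a
mean by a second moment, as in the bounds of Bhattacharyya~\cite{bhatt}.
Lemma~\ref{lem:degrees} is proved by varying vertex weights, in the manner of
Motzkin and Straus~\cite{ms}.

\section{Setting, dictionaries and weights}

\subsection{Data and risk}

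\begin{assumption}[Hidden direction]\label{ass:data}
Clean data are \(X_0=uZ+\sigma_0(I-uu^\top)G_0\), and noisy data are
\(X_t=a_tX_0+\sqrt{h_t}\,G\) with \(a_t=e^{-t}\) and \(h_t=1-e^{-2t}\). Here
\(u\) is uniform on the unit sphere of \(\R^d\), \(Z\) is centered with all
moments finite, \(G_0\) and \(G\) are standard Gaussian, and all four are
independent. The law of \(Z\), the time \(t>0\) and the scale \(\sigma_0\ge0\)
stay fixed as \(d\to\infty\).
\end{assumption}

The covariance-visible regime is \(\sigma_0=0\), and the covariance-matched
regime is \(\Var Z=\sigma_0^2>0\). Put \(\bar\sigma^2=a_t^2\sigma_0^2+h_t\) and
\[
 x=X_t/\bar\sigma=yu+z .
\]
Given \(u\), the variable \(y\) has a smooth positive density \(q\), and \(z\) is
an independent standard Gaussian vector in \(u^\perp\). Write \(P_u\) for the
law of \(x\) given \(u\), and \(g(y)=\E[Z\mid y]\). Norms and inner products of
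functions of \(x\) are those of \(L^2(P_u)\). Let \(\cP_j\) be the polynomials of
degree at most \(j\) on \(\R^d\).

\begin{definition}[Optimal frozen risk]
A \emph{dictionary} is a finite-dimensional space \(\cS\) of measurable
functions on \(\R^d\), either deterministic or drawn independently of \(u\). Set
\[
 \cE(\cS)=\E\inf_{f\in\cS+\cP_1}\|f-g(y)\|^2,\qquad
 \cE_d^\ast(M)=\inf_{\dim\cS\le M}\cE(\cS).
\]
\end{definition}

The denoiser \(\E[X_0\mid X_t,u]\) is \(u\,g(y)\) plus a linear function of \(z\)
with values in \(u^\perp\). Hence \(\cE(\cS)\) is the least denoiser risk of an
estimator with coordinates in \(\cS+\cP_1\), whose coefficients may depend on
\(u\). By Tweedie's formula the least score risk is \((a_t/h_t)^2\cE(\cS)\). A
randomly rotated dictionary has the same risk at every orientation, so
\(\cE_d^\ast\) is also the minimax risk over random dictionaries.

\begin{assumption}[Budget]\label{ass:budget}
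The integer \(J\ge2\) is fixed, \(M\ge\dim\cP_{J-1}\), and
\(J!\,M/d^J\to\theta\in[0,1)\).
\end{assumption}

Both assumptions hold throughout, except that Corollary~\ref{cor:regimes}(1)
allows several hidden directions.

\subsection{The weights of the hidden marginal}

Let \(p_0,p_1,\dots\) be the orthonormal polynomials of \(q\), with positive
leading coefficients. Put \(b_j=\ip g{p_j}\),
\(g_{>J}=g-\sum_{j\le J}b_jp_j\) and \(\varepsilon_J=\|g_{>J}\|^2\). The \(J\)-th
step of the staircase has size \(\varepsilon_{J-1}-\varepsilon_J=b_J^2\). Define
\[
 \omega_j=\frac1{j!}\min\bigl\{\E\,p(y)^2:\ p\text{ monic of degree }j\bigr\}.
\]
Always \(\omega_0=1\), and all weights equal one when \(q\) is standard Gaussian.

Let \(H_j\) be the orthonormal Hermite polynomials. Then
\(H_j-\omega_j^{1/2}p_j\) has degree below \(j\). We use the same letter for
Hermite tensors, normalized so that \(\E\,H_n(G)[A]^2=\|A\|^2\) for \(A\) in the
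space \(\Sym^n(\R^d)\) of symmetric tensors. Tensors carry the Euclidean norm,
\(A[u^{\otimes j}]\) denotes contraction of \(j\) slots with \(u\), and \(\Pi_V\)
is the orthogonal projection onto \(V\).

\subsection{Three polynomial designs}

For a subspace \(V\subseteq\Sym^J(\R^d)\) let
\[
 \cS_V=\cP_{J-1}+\{\ip A{x^{\otimes J}}:A\in V\}.
\]
The lower degrees cost \(o(d^J)\) dimensions. We compare three choices of \(V\),
each of dimension \((\theta+o(1))d^J/J!\).
\begin{itemize}
\item \emph{Isotropic}: \(V\) is spanned by i.i.d.\ tensors that have a
rotation-invariant law and are almost surely linearly independent. Examples are
a Haar-random subspace and the ridge features \((w_i^\top x)^J\) with Gaussian
\(w_i\).
\item \emph{Clique}: all degree-\(J\) monomials in a fraction \(\theta^{1/J}\) of
the coordinates.
\item \emph{Star}: mark a fraction \(1-(1-\theta)^{1/J}\) of the coordinates, and
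keep the degree-\(J\) monomials that contain at least one marked coordinate.
\end{itemize}

\section{Isotropic features follow a fractional-linear curve}\label{sec:iso}

The ideal feature is the tensor \(u^{\otimes J}\). A subspace chosen without
knowing \(u\) offers it only together with unwanted components. We sort these by
their degree in the hidden coordinate. For \(A\in\Sym^J(\R^d)\) and
\(0\le j\le J\) define
\[
 A_j=\binom Jj^{1/2}(I-uu^\top)^{\otimes(J-j)}A[u^{\otimes j}]
 \ \in\ \Sym^{J-j}(u^\perp).
\]
The scalar \(A_J=\ip A{u^{\otimes J}}\) is the signal, and
\(A_0,\dots,A_{J-1}\) are noise.

\begin{lemma}[Splitting along the hidden direction]\label{lem:split}
The map \(A\mapsto(A_0,\dots,A_J)\) is an isometry onto
\(\bigoplus_j\Sym^{J-j}(u^\perp)\). The polynomials
\[
 \Phi_A=\sum_{j=0}^J\omega_j^{1/2}p_j(y)H_{J-j}(z)[A_j],\qquad
 \Psi_T=\sum_{j=0}^J\omega_j^{-1/2}p_j(y)H_{J-j}(z)[T_j]
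\]
are orthogonal to \(\cP_{J-1}\), and
\(\Phi_A-\ip A{x^{\otimes J}}/\sqrt{J!}\in\cP_{J-1}\). Moreover
\[
 \|\Phi_A\|^2=\sum_j\omega_j\|A_j\|^2,\qquad
 \|\Psi_T\|^2=\sum_j\omega_j^{-1}\|T_j\|^2,\qquad
 \ip{\Phi_A}{\Psi_T}=\ip AT .
\]
\end{lemma}

Thus a unit of noise of hidden degree \(j\) costs \(\omega_j\). Upper bounds come
from tensors \(A\in V\), and lower bounds from tensors \(T\perp V\). The second
notion extends to dictionaries that are not polynomial.

\begin{definition}[Certificate]
For a sequence of dictionaries, let \(f_u\) be the orthogonal projection of
\(g(y)\) onto \((\cS+\cP_1)\cap L^2(P_u)\). A \emph{certificate} is a sequence of
random tensors \(T\in\Sym^J(\R^d)\) with \(\|T\|\le1\) such that
\[
 T_J\to1-\theta\ \text{in probability},\qquad
 \E|\ip{f_u}{\Psi_T}|\to0,\qquad \E|\ip{f_u}{g_{>J}}|\to0 .
\]
\end{definition}

\begin{lemma}[From noise to risk]\label{lem:risk}
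Let \(\Gamma>0\).
\begin{enumerate}
\item Suppose a uniformly bounded random tensor \(A\in V\) satisfies
\(A_J\to\theta\) in probability and
\(\E\sum_{j<J}\omega_j\|A_j\|^2\to\theta(1-\theta)/\Gamma\). Then
\(\limsup\cE(\cS_V)\le\cL_J(\theta,\Gamma)\).
\item Suppose \(\cS\) has a certificate with
\(\limsup\E\sum_{j<J}\omega_j^{-1}\|T_j\|^2\le\Gamma\theta(1-\theta)\). Then
\(\liminf\cE(\cS)\ge\cL_J(\theta,\Gamma)\).
\end{enumerate}
\end{lemma}

An isotropic design puts all of its noise in hidden degree zero, where the price
is \(\omega_0=1\).

\begin{theorem}[The isotropic curve]\label{thm:iso}
Every isotropic design satisfies \(\cE(\cS_V)\to\cL_J(\theta,1)\).
\end{theorem}

The curve is convex in \(\theta\) when \(\omega_J>1\) and concave when
\(\omega_J<1\). Half of the step is gained at \(\theta=1/(1+\omega_J)\).

\section{Isotropy is optimal exactly when no noise is cheap}\label{sec:optimal}

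A general dictionary may contain functions of unbounded degree. It could use
them to cancel noise, or to move noise to values of \(y\) where \(q\) is small.
Its elements need not even be square integrable under the standard Gaussian. The
next result shows that it still has a certificate of the polynomial form.

\begin{proposition}[Every dictionary has a polynomial certificate]\label{prop:certificate}
Take any sequence of deterministic dictionaries of dimension at most \(M\). On an
enlarged probability space there are random subspaces \(E\subseteq\R^d\) and
\(V\subseteq\Sym^J(E)\) such that, for large \(d\):
\begin{enumerate}
\item \(\dim E=d-\lfloor\sqrt d\rfloor\) and \(\dim V=M+d+1\);
\item given \((E,V)\), the direction \(u\) is uniform on the unit sphere of \(E\);
\item \(T=u^{\otimes J}-\Pi_Vu^{\otimes J}\) is a certificate.
\end{enumerate}
\end{proposition}

The proof reveals \(\lfloor\sqrt d\rfloor\) Gaussian points of \(u^\perp\), which
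removes a negligible share of the dimensions in which \(u\) can lie. Each feature
is smoothed at a scale finer than the diffusion noise, and its \(J\)-th
derivative is averaged over these points. The resulting tensors lie in \(V\).

\begin{theorem}[Optimality criterion]\label{thm:criterion}
Let \(\omega_-=\min_{0\le j<J}\omega_j\), so that \(\omega_-\le1\).
\begin{enumerate}
\item \(\liminf\cE_d^\ast(M)\ge\cL_J(\theta,1/\omega_-)\).
\item If \(\omega_j<1\) for some \(0<j<J\), then
\(\limsup\cE_d^\ast(M)\le\cL_J(\theta,\Gamma_j)\), where
\[
 \Gamma_j=\Bigl(1-(1-\omega_j)\Big/\tbinom Jj\Bigr)^{-1}>1 .
\]
\end{enumerate}
Consequently, if \(\theta>0\) and \(b_J\ne0\), isotropic designs are
asymptotically optimal among all dictionaries if and only if \(\omega_j\ge1\) for
every \(j<J\).
\end{theorem}

At \(\theta=0\) the two sides always meet. Every plateau of the staircase
therefore has height \(\varepsilon_{J-1}\), in both regimes.

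\begin{corollary}[The two regimes]\label{cor:regimes}
\leavevmode
\begin{enumerate}
\item \emph{Covariance-visible.} Let \(X_0=UZ\), where \(U\in\R^{d\times k}\) is
a Haar-random orthonormal frame, \(k\) is fixed, and the coordinates of \(Z\) are
i.i.d., centered, with all moments finite. For every \(J\ge2\) and \(t>0\), the
least denoiser risk of a dictionary of dimension \(M\) tends to
\(k\,\cL_J(\theta,1)\). Isotropic designs attain it.
\item \emph{Covariance-matched.} Suppose \(\E y^3=0\) and
\(\kappa=\E y^4-3\ne0\). Then
\begin{equation}\label{eq:matched}
 \omega_1=1,\qquad\omega_2=1+\frac\kappa2,\qquad
 b_3^2=\Bigl(\frac{h_t}{a_t\bar\sigma}\Bigr)^2\frac{\kappa^2}{6\omega_3}.
\end{equation}
For \(J=3\) and \(0<\theta<1\), isotropic designs are asymptotically optimal if
and only if \(\kappa>0\).
\end{enumerate}
\end{corollary}

The forward process multiplies the fourth cumulant by a positive factor. The sign
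of \(\kappa\) is therefore a property of the clean data and is the same at all
times.

\section{Under negative kurtosis the star is optimal}\label{sec:star}

In this section \(J=3\), \(\omega_1=1\) and \(\omega_2<1\). Noise of hidden degree
two is now the cheapest kind, and a good design should produce as much of it as
possible.

A set of cubic monomials is a \(3\)-uniform hypergraph on the coordinates. If its
degrees are unequal, the projection of \(u^{\otimes3}\) contains a term
\(u\otimes u\otimes v\) with \(v\perp u\). The squared size of this term is
proportional to the variance of the degrees. Define
\begin{equation}\label{eq:rho}
 \varrho(\theta)=\frac{3s^2}{1+s+s^2},\qquad s=\max(\theta,1-\theta)^{1/3},
\end{equation}
so that \(\varrho(\theta)\,\theta(1-\theta)=3(s^5-s^6)\) and
\(0.779<\varrho\le1\).

\begin{lemma}[Degree variance; cf.~\cite{squares}]\label{lem:degrees}
Let \(F:[n]^3\to[0,1]\) be symmetric, and let \(I,I',I''\) be i.i.d.\ in \([n]\).
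Put \(\delta(i)=\E F(i,I',I'')\) and \(p=\E\,\delta(I)\). Then
\(3\Var\delta(I)\le\varrho(p)\,p(1-p)\).
\end{lemma}

We show that the same constraint holds for every subspace of tensors, monomial or
not. At most a share \(\varrho\) of the noise can have hidden degree two. This
leads to the efficiencies
\begin{equation}\label{eq:Gamma}
 \Gamma^+=1-\varrho+\frac\varrho{\omega_2},\qquad
 \Gamma^-=\frac1{1-\varrho+\varrho\,\omega_2},\qquad\varrho=\varrho(\theta).
\end{equation}

\begin{theorem}[The optimal cubic dictionary]\label{thm:star}
Let \(J=3\), \(\omega_1=1\) and \(\omega_2<1\).
\begin{enumerate}
\item If \(\theta\le\frac12\), then \(\cE_d^\ast(M)\to\cL_3(\theta,\Gamma^+)\), and
the star attains this limit.
\item If \(\theta>\frac12\), then
\[
 \cL_3(\theta,\Gamma^+)\le\liminf\cE_d^\ast(M)\le\limsup\cE_d^\ast(M)
 \le\cL_3(\theta,\Gamma^-),
\]
and the clique achieves the upper bound.
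\end{enumerate}
\end{theorem}

The gap in part~2 is of second order in the kurtosis, because
\[
 \Gamma^+/\Gamma^-=1+\varrho(1-\varrho)(1-\omega_2)^2/\omega_2 .
\]
Both efficiencies tend to \(1/\omega_2\) as \(\theta\to0\) or \(\theta\to1\). The
constant \(1/\omega_-\) in Theorem~\ref{thm:criterion}(1) therefore cannot be
lowered.

\begin{corollary}[An unbounded advantage]\label{cor:gap}
Let \(q=\frac12N(-m,1-m^2)+\frac12N(m,1-m^2)\) with \(0<m<1\), the hidden marginal
of the symmetric covariance-matched mixture. Then
\begin{equation}\label{eq:mixture}
 \omega_2=1-m^4,\qquad
 \omega_3=(1-m^2)\bigl(1+m^2-2m^4+\tfrac23m^6\bigr).
\end{equation}
Take \(J=3\) and \(0<\theta\le\frac12\), and let \(d\to\infty\) and then
\(m\to1\). The fraction of the Gaussian baseline's risk \(\varepsilon_1\) that is
removed tends to \(1-(1-\theta)^{1/3}\) for the star, and to \(0\) for every
isotropic design.
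\end{corollary}

The limit \(m\to1\) describes narrow mixture components at small diffusion time.
The star's gain then equals its share of marked coordinates.

\section{Comparison with published measurements}\label{sec:numbers}

We ran no new experiments. The staircase study of~\cite{wang} uses
covariance-visible data with \(Z\sim\frac12N(-1.5,0.35^2)+\frac12N(1.5,0.35^2)\),
dimensions up to \(32\), and Haar-random subspaces of the cubic level. It reports
the share of the cubic step that remains when half of the level is kept.
Theorem~\ref{thm:iso} predicts \(1/(1+\omega_3)\), where
\(6\omega_3=\E y^6-(\E y^4)^2/\E y^2\). A linear law would give \(0.5\).

\begin{center}
\begin{tabular}{cccc}
\toprule
\(t\) & \(\omega_3\) & predicted & reported in~\cite{wang}\\
\midrule
0.3 & 16.40 & 0.057 & 0.05--0.11\\
0.6 & 4.71 & 0.175 & 0.17--0.24\\
1.0 & 2.18 & 0.315 & 0.25--0.36\\
\bottomrule
\end{tabular}
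\end{center}

Each prediction lies in the reported range. By Corollary~\ref{cor:regimes}, no
orientation-blind dictionary does better as \(d\to\infty\).

The covariance-matched experiments of~\cite{wang} have \(m^2=0.48\), so
\(\omega_2=0.770\) and \(\omega_3=0.568\). There the isotropic curve is concave.
At \(\theta=\frac12\) isotropic features gain \(36.2\%\) of the cubic step, and
the optimum is \(41.2\%\). For \(\theta>\frac12\) the two efficiencies of
Theorem~\ref{thm:star} differ by less than \(1.2\%\).

\section{Discussion}

A dictionary that covers part of a polynomial level delivers the hidden feature
together with noise. The Euclidean size of that noise is set by the budget. Its
cost depends on how it varies with the hidden coordinate, and the designer can
influence this without knowing the orientation. The orthogonal polynomials of the
hidden marginal decide whether doing so helps.

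The results concern representation. Coefficients may depend on the orientation,
and we do not count the samples needed to fit them. The limits hold at fixed
time, and the lower bound comes without a rate in \(d\). Under negative kurtosis
we have not found the exact optimum for \(\theta>\frac12\). For \(J\ne3\) and
\(\omega_-<1\) we show that isotropic designs lose, but do not identify the best
design.

\appendix
\section*{Guide to the appendices}

Appendix~\ref{app:poly} treats polynomial dictionaries and proves a contraction
lemma used in all later appendices. Appendix~\ref{app:general} constructs the
certificate and derives the optimality criterion. Appendix~\ref{app:star} solves
the cubic problem. For random tensors, \(o(1)\) denotes a term whose mean squared
norm tends to zero.

Our constructions have size \((\theta+o(1))d^J/J!\) with probability tending to
one, and their efficiencies are continuous in \(\theta\). To meet the budget
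\(M\) exactly, run them at \(\theta'<\theta\), fall back on \(\cP_{J-1}\) if the
size exceeds \(M\), and let \(\theta'\uparrow\theta\). For \(\theta=0\) use
\(\cP_{J-1}\).

\section{Proofs for Section~\ref{sec:iso}}\label{app:poly}

\subsection{Proof of Lemma~\ref{lem:split} (splitting)}

Decompose every slot as \(\R u\oplus u^\perp\). A symmetric tensor has
\(\binom Jj\) identical blocks with exactly \(j\) slots along \(u\), which gives
the isometry. Hermite tensors factor over orthogonal coordinates, so
\begin{equation}\label{eq:hermite}
 H_J(x)[A]=\sum_{j=0}^JH_j(y)\,H_{J-j}(z)[A_j].
\end{equation}
Modulo \(\cP_{J-1}\), the left side is \(\ip A{x^{\otimes J}}/\sqrt{J!}\) and the
right side is \(\Phi_A\). Since \(y\) and \(z\) are independent, the functions
\(p_i(y)H_l(z)[B]\) have norm \(\|B\|\) and are orthogonal for distinct pairs
\((i,l)\). Those with \(i+l<J\) span \(\cP_{J-1}\). The remaining claims follow.
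\qed

\subsection{Proof of Lemma~\ref{lem:risk} (from noise to risk)}

\step{Part 1} For a constant \(c\), the function \(\sum_{j<J}b_jp_j(y)+c\Phi_A\)
lies in \(\cS_V\). Its squared error is
\[
 \varepsilon_J+(b_J-c\,\omega_J^{1/2}A_J)^2+c^2\sum_{j<J}\omega_j\|A_j\|^2 .
\]
Take expectations, let \(d\to\infty\), and minimize over \(c\).

\step{Part 2} For a constant \(c\) let \(\varphi=g_{>J}+c\Psi_T\). The two
summands are orthogonal, and \(\ip g{\Psi_T}=b_J\omega_J^{-1/2}T_J\). From
\(\|g-f_u\|^2\ge2\ip{g-f_u}\varphi-\|\varphi\|^2\) we obtain
\[
 \liminf\cE(\cS)\ge\varepsilon_J+\frac{2cb_J(1-\theta)}{\omega_J^{1/2}}
 -c^2\Bigl(\frac{(1-\theta)^2}{\omega_J}+\Gamma\theta(1-\theta)\Bigr).
\]
The maximum over \(c\) is \(\cL_J(\theta,\Gamma)\). \qed

\subsection{Contraction with a random direction is a partial trace}

\begin{lemma}[Contractions]\label{lem:contract}
Let \(u\) be uniform on the unit sphere of a Euclidean space \(E\) of dimension
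\(D\to\infty\), with orthonormal basis \((e_i)\). Fix \(n\ge1\). Let \(W\) be a
linear map from \(E^{\otimes n}\) to a Euclidean space, vanishing on
\(\Sym^n(E)^\perp\). The following hold uniformly over \(W\) of bounded operator
norm.
\begin{enumerate}
\item \(\E\|Wu^{\otimes n}\|^2=n!\,D^{-n}\|W\|_F^2+o(1)\). In particular
\(Wu^{\otimes n}=o(1)\) if \(W\) has rank \(o(D^n)\).
\item If \(W\) takes values in \(E\otimes K\), then
\[
 (Wu^{\otimes n})[u]=W'u^{\otimes(n-1)}+o(1),\qquad
 W'X=\frac nD\sum_i\bigl(W(e_i\otimes X)\bigr)[e_i],
\]
and \(\|W'\|_{\rm op}\le n\|W\|_{\rm op}\).
\end{enumerate}
\end{lemma}

\begin{proof}
Write \(u=G/|G|\) with \(G\) standard Gaussian, and \(\tilde u=G/\sqrt D\). Then
\(|u-\tilde u|\to0\) in every \(L^p\), so we may replace \(u\) by \(\tilde u\).

The difference \(G^{\otimes n}-\sqrt{n!}\,H_n(G)\) has a bounded number of terms.
In each, at least one factor \(G\otimes G\), of norm about \(D\), is replaced by
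an identity matrix, of norm \(\sqrt D\). Thus
\(\tilde u^{\otimes n}=\sqrt{n!}\,D^{-n/2}H_n(G)+o(1)\), and the Hermite isometry
gives part~1.

For part~2 let \(v(G)=W\tilde u^{\otimes n}\). Then
\(\partial_iv=nD^{-1/2}W(e_i\otimes\tilde u^{\otimes(n-1)})\), so \(\E\|v\|^2\)
and \(\E\sum_i\|\partial_iv\|^2\) are bounded. Gaussian integration by parts,
applied to each coordinate of \(K\), gives the standard divergence bound
\[
 \E\|v[G]-\dvg v\|^2\le\E\|v\|^2+\E\sum_i\|\partial_iv\|^2=O(1).
\]
Divide by \(D\) and use \(D^{-1/2}\dvg v=W'\tilde u^{\otimes(n-1)}\). Each of the
\(D\) summands defining \(W'\) has operator norm at most \(\|W\|_{\rm op}\).
\end{proof}

Let \(W\) be the projection onto a subspace of \(\Sym^J(E)\), and let
\(T=Wu^{\otimes J}\). Iterating part~2 gives
\begin{equation}\label{eq:iterate}
 T[u^{\otimes j}]=W^{(j)}u^{\otimes(J-j)}+o(1),\qquad
 W^{(j)}=\frac{J!}{(J-j)!\,D^j}\tr_jW,\qquad\|W^{(j)}\|_{\rm op}\le J!,
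\end{equation}
where \(\tr_j\) is the partial trace over \(j\) slots. Taking \(j=J\), and using
\(\|T\|^2=T_J\), we get
\begin{equation}\label{eq:total}
 T_J=J!\,D^{-J}\operatorname{rank}W+o(1),\qquad
 \sum_{j<J}\|T_j\|^2=T_J(1-T_J).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:iso} (the isotropic curve)}

\step{Step 1: the mean projection} Let \(W=\Pi_V\). The symmetric operator
\(\E W\) commutes with the orthogonal group. The traceless tensors form an
irreducible summand of \(\Sym^J(\R^d)\) with multiplicity one and codimension
\(O(d^{J-2})\). So \(\E W\) acts on them as a scalar, and taking traces shows that
this scalar tends to \(\theta\). Lemma~\ref{lem:contract}(1) gives
\((\E W)u^{\otimes J}=\theta u^{\otimes J}+o(1)\).

\step{Step 2: the partial trace concentrates} Resampling one spanning tensor
changes \(W\) by a difference of two rank-one projections. Partial traces do not
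increase the trace norm, so \(W^{(1)}\) changes by at most \(2J/d\) in Frobenius
norm. By the Efron--Stein inequality,
\(\E\|W^{(1)}-\E W^{(1)}\|_F^2=O(d^{J-2})=o(d^{J-1})\). Apply both parts of
Lemma~\ref{lem:contract} and Step~1. For \(A=Wu^{\otimes J}\) they give
\begin{equation}\label{eq:isonoise}
 (A-\theta u^{\otimes J})[u]=o(1).
\end{equation}

\step{Step 3: both bounds} By~\eqref{eq:isonoise} and~\eqref{eq:total},
\(A_J\to\theta\), \(A_j=o(1)\) for \(0<j<J\), and
\(\E\|A_0\|^2\to\theta(1-\theta)\). Lemma~\ref{lem:risk}(1) applies with
\(\Gamma=1\). The tensor \(T=u^{\otimes J}-A\) is orthogonal to \(V\), so
\(\Psi_T\perp\cS_V\) by Lemma~\ref{lem:split}. Also \(g_{>J}\perp\cP_J\). Hence
\(T\) is a certificate with \(T_j=-A_j\) for \(j<J\), and
Lemma~\ref{lem:risk}(2) applies with \(\Gamma=1\). \qed

\section{Proofs for Section~\ref{sec:optimal}}\label{app:general}

\subsection{Proof of Proposition~\ref{prop:certificate} (polynomial certificate)}

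\begin{roadmap}
The law \(P_u\) dominates a Gaussian that is narrow along \(u\) (Step~1). The mean
derivatives of \(f_u\) under that Gaussian lie near low-dimensional spaces
determined by a few points of \(u^\perp\) (Step~2). This gives one relation in
degree \(J\) and a family of relations in higher degrees (Step~3). Completeness of
the Hermite polynomials converts them into the required relations under \(P_u\)
(Step~4). The domination constant multiplies only terms that vanish.
\end{roadmap}

Write \(f=f_u\), so that \(\|f\|\le\|g\|\). Its coefficients in a fixed basis are
limits of ridge solutions of truncated least-squares problems, hence measurable
in \(u\). Let \(\phi_\eta\) be the density of \(N(0,\eta)\).

\step{Step 1: a narrow Gaussian} Fix \(0<\eta<\eta'<h_t/\bar\sigma^2\le1\). The
density \(q\) is a mixture of translates of \(\phi_{h_t/\bar\sigma^2}\). Keeping
only the translates in a bounded set gives \(q\ge c\,\phi_{\eta'}\) for some
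\(c>0\). This has two consequences. First, for every \(u\) the function \(f\)
belongs to the deterministic space
\[
 \cS_0=(\cS+\cP_1)\cap L^2(N(0,\eta'I)),
\]
whose elements are square integrable under every \(N(w,\eta I)\). Second,
\(\phi_\eta\le Cq\) with \(C\) independent of \(d\).

Given \(u\), let \(w\sim N(0,(1-\eta)(I-uu^\top))\) and let \(G\) be an
independent standard Gaussian. Then \(w+\sqrt\eta\,G\) has hidden coordinate
\(N(0,\eta)\) and independent standard Gaussian coordinates in \(u^\perp\). Its law
is therefore at most \(CP_u\).

For \(\psi\in\cS_0\) define
\[
 D_n\psi(w)=\eta^{-n/2}\,\E_G\bigl[\psi(w+\sqrt\eta\,G)\,H_n(G)\bigr]
 \in\Sym^n(\R^d).
\]
Bessel's inequality gives
\begin{equation}\label{eq:bessel}
 \E_w\|D_nf(w)\|^2\le\eta^{-n}\,\E_{w,G}f(w+\sqrt\eta\,G)^2\le C\eta^{-n}\|g\|^2 .
\end{equation}
The tensor \(D_nf(w)\) is the integral of \(f\) against
\((-1)^n\nabla^n/\sqrt{n!}\) of the density of \(N(w,\eta I)\). By Fubini's
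theorem, \(\bar D_n=\E_wD_nf(w)\) is the same integral for the density of
\(w+\sqrt\eta\,G\), which is a product in \((y,z)\). Thus, for
\(B\in\Sym^{n-r}(u^\perp)\),
\begin{equation}\label{eq:mean}
 \binom nr^{1/2}\ip{\bar D_n}{u^{\otimes r}\otimes B}
 =\ip f{\chi_r(y)H_{n-r}(z)[B]},\qquad
 \chi_r(y)=\eta^{-r/2}H_r\Bigl(\frac y{\sqrt\eta}\Bigr)\frac{\phi_\eta(y)}{q(y)} .
\end{equation}
Each \(\chi_r\) lies in \(L^2(q)\), because \(\phi_\eta^2/q\le C\phi_\eta\).

\step{Step 2: revealing points of \(u^\perp\)} Let \(L=\lfloor\sqrt d\rfloor\).
Given \(u\), draw independent copies \(w_1,\dots,w_L\) of \(w\), and let \(E\) be
the orthogonal complement of their span. The joint law of \((u,w_1,\dots,w_L)\) is
invariant under simultaneous rotations. The orthogonal maps that fix all \(w_l\)
act transitively on the unit sphere of \(E\). Hence, given the \(w_l\), the
direction \(u\) is uniform on that sphere.

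Put \(\widehat D_n\psi=L^{-1}\sum_lD_n\psi(w_l)\) and
\[
 V_n=\bigl\{\Pi_E^{\otimes n}\widehat D_n\psi:\ \psi\in\cS_0\bigr\}
 \subseteq\Sym^n(E).
\]
This space is a function of the \(w_l\) alone and has dimension at most
\(M+d+1\). The function \(f\) depends only on \(u\). So~\eqref{eq:bessel} gives
\(\E\|\widehat D_nf\|^2\le C_n\) and \(\E\|\widehat D_nf-\bar D_n\|^2\le C_n/L\),
with \(C_n\) independent of \(d\). For \(X\in E^{\otimes n}\) we have
\(\ip{\widehat D_nf}X=\ip{\widehat D_nf}{\Pi_{V_n}X}\). By Cauchy--Schwarz, every
random \(X\in E^{\otimes n}\) with \(\|X\|\le1\) satisfies
\begin{equation}\label{eq:key}
 \E|\ip{\bar D_n}X|\le C_n^{1/2}\Bigl\{\bigl(\E\|\Pi_{V_n}X\|^2\bigr)^{1/2}
 +L^{-1/2}\Bigr\}.
\end{equation}

Extend \(V_J\), as a measurable function of the \(w_l\), to a subspace
\(V\subseteq\Sym^J(E)\) of dimension \(M+d+1\). This is possible for large \(d\)
because \(\theta<1\) and \(J\ge2\). Let \(W\) be the projection onto the
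orthogonal complement of \(V\) in \(\Sym^J(E)\), and let \(T=Wu^{\otimes J}\).
By~\eqref{eq:total}, \(T_J\to1-\theta\).

\step{Step 3: relations under the narrow Gaussian} Since \(T\perp V_J\),
equations~\eqref{eq:key} and~\eqref{eq:mean} and the isometry of
Lemma~\ref{lem:split} give
\begin{equation}\label{eq:top}
 \E\Bigl|\Bigl\langle f,\sum_{j=0}^J\chi_j(y)H_{J-j}(z)[T_j]\Bigr\rangle\Bigr|
 =\E|\ip{\bar D_J}T|\to0 .
\end{equation}

Now fix \(0\le j\le J\) and \(r>j\), and put \(n=r+J-j>J\). Expand the factor
\((I-uu^\top)^{\otimes(J-j)}\) in the definition of \(T_j\). This writes \(T_j\) as
a fixed linear combination of slot permutations of the tensors
\(u^{\otimes i}\otimes T[u^{\otimes(j+i)}]\), \(0\le i\le J-j\).
By~\eqref{eq:iterate}, each of these is
\((I^{\otimes i}\otimes W^{(j+i)})u^{\otimes(J-j)}+o(1)\). Therefore
\[
 X:=u^{\otimes r}\otimes T_j=\widetilde Wu^{\otimes n}+o(1),
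\]
where \(\widetilde W\) depends only on the \(w_l\) and has bounded operator norm.
The map \(\Pi_{V_n}\widetilde W\) has rank \(O(d^J)=o(d^n)\). Restrict it to
symmetric tensors and apply Lemma~\ref{lem:contract}(1) given the \(w_l\). This
shows \(\Pi_{V_n}X=o(1)\). The same argument applies to \(X=u^{\otimes r}\) with
\(n=r>J\). By~\eqref{eq:key} and~\eqref{eq:mean},
\begin{equation}\label{eq:higher}
 \E\bigl|\ip f{\chi_r(y)H_{J-j}(z)[T_j]}\bigr|\to0\quad(r>j),\qquad
 \E|\ip f{\chi_r}|\to0\quad(r>J).
\end{equation}

\step{Step 4: back to the data law} Let \(K_j\) be the closed span of
\(\{\chi_r:r>j\}\) in \(L^2(q)\). Every \(\psi\in L^2(q)\) lies in
\(L^2(\phi_\eta)\), and \(\ip\psi{\chi_r}\) is a nonzero multiple of its \(r\)-th
Hermite coefficient there. So \(\psi\perp K_j\) exactly when \(\psi\) is a
polynomial of degree at most \(j\). Hence \(K_j\) is the orthogonal complement of
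these polynomials in \(L^2(q)\).

For \(\psi\in L^2(q)\) we have
\(|\ip f{\psi(y)H_{J-j}(z)[T_j]}|\le\|g\|\|\psi\|\) and
\(|\ip f\psi|\le\|g\|\|\psi\|\), uniformly in \(d\). By approximation, the first
limit in~\eqref{eq:higher} holds with \(\chi_r\) replaced by any fixed element of
\(K_j\), and the second with any fixed element of \(K_J\).

Since \(g_{>J}\in K_J\), we get \(\E|\ip f{g_{>J}}|\to0\). Both \(\chi_j\) and
\(\omega_j^{-1/2}p_j\) are orthogonal to the polynomials of degree below \(j\), and
both have inner product one with \(H_j\). Their difference therefore lies in
\(K_j\). So we may replace \(\chi_j\) by \(\omega_j^{-1/2}p_j\) in each term
of~\eqref{eq:top}, which gives \(\E|\ip f{\Psi_T}|\to0\). \qed

\subsection{Proof of Theorem~\ref{thm:criterion} (optimality criterion)}

\step{Part 1} The risk of a random dictionary is an average of risks of
deterministic ones, so it suffices to treat the latter. For the certificate of
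Proposition~\ref{prop:certificate}, equation~\eqref{eq:total} gives
\(\E\sum_{j<J}\|T_j\|^2\to\theta(1-\theta)\). Apply Lemma~\ref{lem:risk}(2) with
\(\Gamma=1/\omega_-\).

\step{Part 2} Let \(l=J-j\). Give each multiset of \(l\) coordinates an
independent Bernoulli\((\theta)\) label \(\xi\). Each monomial of degree \(J\)
independently picks \(l\) of its \(J\) slots uniformly at random, and is kept if
their label is one. Let \(\zeta\) be the indicator of being kept and
\(\bar\zeta=\E[\zeta\mid\xi]\). Monomials in disjoint coordinates are
independent, so the kept fraction tends to \(\theta\) in probability.

With \(\circ\) denoting the entrywise product, the projection of \(u^{\otimes J}\)
onto the kept monomials is
\[
 A=\zeta\circ u^{\otimes J}=\theta u^{\otimes J}+\Sym(u^{\otimes j}\otimes\Xi)+\Xi',
\]
where \(\Xi=(\xi-\theta)\circ u^{\otimes l}\) and
\(\Xi'=(\zeta-\bar\zeta)\circ u^{\otimes J}\). In each of \(\Xi\) and \(\Xi'\), the
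random factors at distinct multisets are centered, uncorrelated and bounded by
one. Hence \(\E\|\Xi[u]\|^2\) and \(\E\|\Xi'[u]\|^2\) are at most
\(\E\sum_iu_i^4\to0\).

Up to \(o(1)\), the three summands of \(A\) thus have hidden degrees \(J\), \(j\)
and \(0\). Since \(\E\|\Xi\|^2=\theta(1-\theta)\), we get
\(\E\|A_j\|^2\to\theta(1-\theta)/\binom Jj\). The total noise tends to
\(\theta(1-\theta)\) by~\eqref{eq:total}. So
\(\E\sum_{i<J}\omega_i\|A_i\|^2\to\theta(1-\theta)/\Gamma_j\), and
Lemma~\ref{lem:risk}(1) applies.

The final claim follows from Theorem~\ref{thm:iso}, because
\(\cL_J(\theta,\cdot)\) is strictly decreasing when \(0<\theta<1\) and
\(b_J\ne0\). \qed

\subsection{Proof of Corollary~\ref{cor:regimes} (the two regimes)}

\step{Part 1, one direction} Here \(y=a_tZ/\sqrt{h_t}+\xi\) with \(\xi\) standard
Gaussian. Given \(Z\), a monic polynomial of degree \(j\) in \(y\) is monic in
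\(\xi\), so its second moment is at least \(j!\). Thus \(\omega_j\ge1\) for all
\(j\), and Theorems~\ref{thm:iso} and~\ref{thm:criterion}(1) match.

\step{Part 1, lower bound for \(k\) directions} The risk is the sum of the \(k\)
scalar errors for the targets \(g(y_i)\), where \(y_i=u_i^\top x\). Consider
\(i=1\) and condition on \(u_2,\dots,u_k\). Then \(u_1\) is uniform on the unit
sphere of their orthogonal complement. Averaging a function over the independent
coordinates \(y_2,\dots,y_k\) is a linear operation that does not involve \(u_1\).
It is defined on the subspace of functions for which the average converges
absolutely almost everywhere, and this subspace contains all functions of finite
error. The image is a dictionary in dimension \(d-k+1\). By Jensen's inequality
averaging does not increase the error, so the one-direction bound applies.

\step{Part 1, upper bound for \(k\) directions} Let \(V\) be isotropic,
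\(A=\Pi_Vu_1^{\otimes J}\) and \(N=A-\theta u_1^{\otimes J}\).
By~\eqref{eq:isonoise}, \(N[u_1]=o(1)\). Given \((V,u_1)\), each other \(u_i\) is
uniform on the unit sphere of \(u_1^\perp\), so \(N[u_i]=o(1)\) as well. Hence
\(N\) is within \(o(1)\) of a tensor over the orthogonal complement of \(U\).

Expanding as in~\eqref{eq:hermite} along all \(k\) directions shows that
\(\|H_J(x)[B]\|\le C\|B\|\) under the data law, uniformly in \(d\). For a
univariate polynomial \(\pi\) of degree below \(J\), the mean error of
\(\pi(y_1)+cH_J(x)[A]\) therefore tends to
\[
 \|g-\pi-c\theta H_J\|_{L^2(q)}^2+c^2\theta(1-\theta).
\]
The minimum over \(\pi\) and \(c\) is \(\cL_J(\theta,1)\).

\step{Part 2} Here \(\E y=\E y^3=0\) and \(\E y^2=1\). The monic orthogonal
polynomials of degrees one to three are \(y\), \(y^2-1\) and
\(y^3-(3+\kappa)y-c(y^2-1)\) for some \(c\). This gives \(\omega_1\) and
\(\omega_2\). By Tweedie's formula,
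\begin{equation}\label{eq:tweedie}
 g(y)=\frac{\bar\sigma}{a_t}\,y+\frac{h_t}{a_t\bar\sigma}\,\frac{q'(y)}{q(y)} .
\end{equation}
Integration by parts gives
\(\ip{q'/q}{p_3}=-\E\,p_3'(y)=\kappa/\sqrt{6\omega_3}\). This
proves~\eqref{eq:matched}, and Theorem~\ref{thm:criterion} gives the dichotomy.
\qed

\section{Proofs for Section~\ref{sec:star}}\label{app:star}

\subsection{Proof of Theorem~\ref{thm:star} (the optimal cubic dictionary)}

\begin{roadmap}
In a suitable basis, any projection on cubic tensors defines a weighted
hypergraph whose degree variance measures \(\|T_2\|^2\) (Step~1). The clique
(Step~2) and the star (Step~3) are computed in the plane spanned by \(u\) and one
coordinate projection of \(u\).
\end{roadmap}

\step{Step 1: lower bound} Let \(T=Wu^{\otimes3}\) be the certificate of
Proposition~\ref{prop:certificate}, and let \(D=\dim E\). We have
\(\|T_2\|^2=3(\|T[u^{\otimes2}]\|^2-T_3^2)\). Let \(\lambda_1,\dots,\lambda_D\) be
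the eigenvalues of the symmetric operator \(W^{(2)}\), with orthonormal
eigenvectors \(e_i\). By~\eqref{eq:iterate}, uniformly in \((E,V)\),
\[
 \E\bigl[\|T_2\|^2\bigm|E,V\bigr]
 =3\Bigl\{\frac1D\sum_i\lambda_i^2-\Bigl(\frac1D\sum_i\lambda_i\Bigr)^2\Bigr\}+o(1),
 \qquad\frac1D\sum_i\lambda_i\to1-\theta .
\]
Write \(e_{ijk}=e_i\otimes e_j\otimes e_k\), so that
\(\lambda_i=6D^{-2}\sum_{j,k}\ip{e_{ijk}}{We_{ijk}}\). Put
\(F(i,j,k)=6\ip{e_{ijk}}{We_{ijk}}\) for distinct indices, and \(F=0\) otherwise.
Since \(W\) projects onto a space of symmetric tensors, \(F\) is symmetric. For
distinct indices \(\|\Sym e_{ijk}\|^2=\frac16\), so \(0\le F\le1\).

Under the uniform law on \([D]\), the degrees of \(F\) are \(\lambda_i+O(1/D)\).
Lemma~\ref{lem:degrees} and the continuity and symmetry of \(\varrho\) give
\(\limsup\E\|T_2\|^2\le\varrho\,\theta(1-\theta)\). Since
\(\omega_0=\omega_1=1\), equation~\eqref{eq:total} yields
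\[
 \limsup\E\sum_{j<3}\omega_j^{-1}\|T_j\|^2
 \le\theta(1-\theta)\bigl\{1+\varrho(\omega_2^{-1}-1)\bigr\}
 =\Gamma^+\theta(1-\theta).
\]
Lemma~\ref{lem:risk}(2) gives the lower bound for every \(\theta\).

\step{Step 2: the clique} Let \(K\subseteq\R^d\) be a coordinate subspace with
\(\dim K/d\to s\), where \(s\) is as in~\eqref{eq:rho}. Let
\(N=(\Pi_Ku)^{\otimes3}\). With \(\hat s=|\Pi_Ku|^2\to s\), we have
\(\Pi_Ku=\hat su+v\), where \(v\perp u\) and \(|v|^2=\hat s(1-\hat s)\). So
\(N_j=\binom3j^{1/2}\hat s^jv^{\otimes(3-j)}\), and in probability
\begin{equation}\label{eq:N}
 N_3\to s^3,\qquad\sum_{j<3}\|N_j\|^2\to\theta(1-\theta),\qquad
 \|N_2\|^2\to3(s^5-s^6)=\varrho\,\theta(1-\theta).
\end{equation}
For \(\theta>\frac12\) we have \(s^3=\theta\), and the clique is
\(V=\Sym^3(K)\). Apply Lemma~\ref{lem:risk}(1) with \(A=N\) and
\(\Gamma=\Gamma^-\).

\step{Step 3: the star} For \(\theta\le\frac12\) we have \(s^3=1-\theta\), and the
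star is \(V=\Sym^3(K)^\perp\). Let
\(\Sigma=\sum_{j<3}\omega_j^{-1}\|N_j\|^2\), which tends to
\(\Gamma^+\theta(1-\theta)\) by~\eqref{eq:N}. With
\(c=1/(\Gamma^+(1-\theta))\), define \(A\) by
\[
 A_3=c\,\Sigma,\qquad A_j=-c\,N_3\,\omega_j^{-1}N_j\quad(j<3).
\]
Then \(\ip AN=0\), and \(A\) is a tensor over the plane spanned by \(u\) and \(v\).
The projection \(\Pi_K\) maps this plane to the line through \(\Pi_Ku\). So
\(\Pi_K^{\otimes3}A\) is a multiple of \(N\). The multiple is zero, because
\(\ip{\Pi_K^{\otimes3}A}N=\ip AN=0\). Thus \(A\in V\). Finally \(A_3\to\theta\) and
\[
 \sum_{j<3}\omega_j\|A_j\|^2=c^2N_3^2\,\Sigma\to\theta(1-\theta)/\Gamma^+ .
\]
All these quantities are bounded, so Lemma~\ref{lem:risk}(1) applies with
\(\Gamma=\Gamma^+\). \qed

\subsection{Proof of Corollary~\ref{cor:gap} (an unbounded advantage)}

The moments \(\E y^4=3-2m^4\) and \(\E y^6=15-30m^4+16m^6\)
give~\eqref{eq:mixture}. As \(m\to1\), \(\omega_2\sim2(1-m^2)\) and
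\(\omega_3\sim\frac23(1-m^2)\).

The Fisher information of \(q\) is at most \(1/(1-m^2)\). So~\eqref{eq:tweedie}
gives \(\varepsilon_1\le(h_t/(a_t\bar\sigma))^2/(1-m^2)\). Since \(\kappa\to-2\)
and \(b_3^2\le\varepsilon_1\), equation~\eqref{eq:matched} shows that
\(b_3^2/\varepsilon_1\to1\). It remains to compute the share of the cubic step
that each design gains.

By~\eqref{eq:L}, the odds of this share are \(\Gamma\omega_3\theta/(1-\theta)\).
For \(\Gamma=1\) they tend to zero. For \(\Gamma=\Gamma^+\) they tend to
\(\varrho\theta/(3(1-\theta))=(1-s)/s\), where \(s=(1-\theta)^{1/3}\). The star's
share therefore tends to \(1-s\). \qed

\subsection{Proof of Lemma~\ref{lem:degrees} (degree variance)}

\begin{roadmap}
We take a counterexample that is extremal in its vertex weights and write down
the stationarity condition (Step~1). It bounds the range of the degrees (Step~2)
and yields a quadratic inequality (Step~3). The two are incompatible (Step~4).
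Notation is local to this proof.
\end{roadmap}

Write \(\bar p=1-p\), \(v=\Var\delta(I)\), \(a_i=\delta(i)-p\) and
\(b(p)=p^{5/3}-p^2\). The claim is \(v\le B(p)\), where
\[
 B(p)=\max\{b(p),b(\bar p)\}=\tfrac13\varrho(p)p\bar p\ \ge\ (2^{1/3}-1)p\bar p
 \ \ge\ c_1p\bar p,\qquad c_1=0.2599 .
\]
Suppose it fails. Keep \(F\) fixed, choose the law \(\mu\) of \(I\) to maximize
\(v-B(p)\), and discard the vertices of weight zero. Then \(v>B=B(p)\) and
\(0<p<1\).

\step{Step 1: stationarity} Let \(Y=2(a_{I'}+a_{I''})\) and \(F_i=F(i,I',I'')\).
The quantities \(p\) and \(\E\,\delta(I)^2\) are homogeneous in \(\mu\), of degrees
three and five. Moving \(\mu\) toward the point mass at \(i\) changes \(p\) at rate
\(3a_i\), and changes \(v\) at rate \(a_i^2+\E[F_iY]-5v\).

At an interior maximum of the minimum of two smooth functions, some convex
combination of the active gradients vanishes. Since \(3b'(p)=5b(p)/p-p\) and
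\(5B\ge p\bar p\), there is a number
\(\Lambda\in[\bar p-5B/\bar p,\ 5B/p-p]\) such that, for all \(i\),
\[
 \E[F_iY]=Q(\delta(i)),\qquad Q(x)=5v+\Lambda(x-p)-(x-p)^2 .
\]
Both \(Q(0)\) and \(Q(1)\) are at least \(5(v-B)>0\). A vertex of degree \(0\) or
\(1\) would have \(\E[F_iY]=0\), so all degrees lie in \((0,1)\).

\step{Step 2: the range of the degrees} Put
\[
 \alpha=\max_ia_i,\quad\beta=-\min_ia_i,\quad R=\alpha+\beta<1,\quad
 c=\frac v{p\bar p}>c_1,\quad\pi=\frac{\alpha\beta}{p\bar p}.
\]
Since \(\alpha\beta-v=\E(\alpha-a_I)(a_I+\beta)\ge0\), we have \(\pi\ge c\). We
claim that also \(\pi\ge0.9R^2\).

Replacing \(F\) by \(1-F\) if necessary, assume
\(r=\alpha p/(\beta\bar p)\le1\). At a vertex of least degree, the bounds
\(Y\le4\alpha\) and \(\Lambda\le5v/p-p\) give
\[
 4\alpha(p-\beta)\ge Q(p-\beta)\ge(p-\beta)(\beta+5v/p).
\]
So \(4\alpha\ge\beta+5c\bar p\). Multiply by \(p/(\beta\bar p)\) and use
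\(\beta\le p\) to get \(x:=4r-1.29\ge p/\bar p\). As \(r\le1\), it follows that
\[
 \frac{R^2}\pi=\frac{(r\bar p+p)^2}r\le\frac{(r+x)^2}{r(1+x)^2}
 =\frac{(5x+1.29)^2}{4(x+1.29)(1+x)^2}.
\]
The claim now follows from \(x>0\) and the identity
\[
 4(x+1.29)(1+x)^2-0.9(5x+1.29)^2=(x-1.4)^2(4x+1.86)+0.078x+0.01671 .
\]

\step{Step 3: a quadratic inequality} Let \(Y^\ast\) be the decreasing
rearrangement of \(Y\) on \([0,1]\), and let \(G(x)=\int_0^xY^\ast\). Then
\(G(0)=G(1)=0\) and \(\int G'^2=\E Y^2=8v\). Since \(0\le F_i\le1\) has mean
\(\delta(i)\), we have \(G(\delta(i))\ge\E[F_iY]=Q(\delta(i))\).

Let \(\ell\) be the piecewise linear function that vanishes at \(0\) and \(1\) and
equals \(Q\) at the nodes \(p-\beta\) and \(p+\alpha\). Let \(\ell_i\) be defined
in the same way with the additional node \(\delta(i)\). It is concave, because
\(Q\) is concave and \(Q(0),Q(1)>0\). Since \(G\ge\ell_i\) at the nodes, summation
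by parts gives \(\int\ell_i'(G'-\ell_i')\ge0\). Hence
\(\int\ell_i'^2\le8v\).

The difference \(\ell_i-\ell\) is a tent of height \((\alpha-a_i)(a_i+\beta)\) over
an interval on which \(\ell'\) is constant. So
\(\int\ell_i'^2=\int\ell'^2+R(\alpha-a_i)(a_i+\beta)\). Averaging over \(i\) gives
\[
 \int\ell'^2\le8v-R(\alpha\beta-v).
\]
Let \(h\) equal \(1\), \(\beta/R\) and \(0\) on the three pieces of \(\ell\), from
left to right. Then \(\int(h-p)^2=p\bar p-\alpha\beta/R\) and
\(\int(h-p)\ell'=\ell(p)=5v-\alpha\beta\). Expand
\(\int(h-p-\tau\ell')^2\ge0\) and divide by \(p\bar p\). For every real \(\tau\),
\begin{equation}\label{eq:tau}
 1\ge\frac\pi R(1-\tau R)^2+c\,\tau\bigl(10-(8+R)\tau\bigr).
\end{equation}

\step{Step 4: contradiction} If \(R\le\frac12\), take \(\tau=\frac12\) and use
\(\pi\ge c\). Then~\eqref{eq:tau} gives \(1\ge c(2+1/R)\ge4c_1>1\).

Suppose \(R>\frac12\). For \(\tau\in[0,1]\) we may replace \(\pi\) by \(0.9R^2\) and
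\(c\) by \(c_1\) in~\eqref{eq:tau}. This gives \(1\ge0.9R+2\tau N-\tau^2D\), where
\[
 N=5c_1-0.9R^2,\qquad D=(8+R)c_1-0.9R^3,\qquad0<N<1.1<D .
\]
The choice \(\tau=N/D\) yields \(N^2-(1-0.9R)D\le0\). But with \(R=\frac12+e\),
\[
 \begin{aligned}
 N^2-(1-0.9R)D&=25c_1^2-8c_1+6.2c_1R-8.1c_1R^2+0.9R^3\\
 &\ge0.001+e\,(0.18-0.76e+0.9e^2)>0,
 \end{aligned}
\]
because the last quadratic has negative discriminant. \qed

\end{document}
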